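# Optimal Trigonometric Quadrature Fourier Features Across Length-Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian Process (GP) regression with quadrature Fourier features, one quadrature rule is reused while the length-scale is learned. Its accuracy is therefore described by a curve, with one error value per length-scale. Li, Balakirsky and Mak stated a bound of this kind for Trigonometric Quadrature Fourier Features (TQFF). We show that their bound fails for some kernels, and replace it with a nearly optimal one. For every spectral density and every log-convex error curve, if any $2L$ features on the line, Fourier or not, achieve that curve, then so does a weighted form of TQFF with $2L$ features. The only losses are spectral truncation and a factor polynomial in the bandwidth and the logarithm of the accuracy. In $d$ dimensions, the prefactor $d2^{d-1}$ drops to $d$. We also find the exact error of the original TQFF rule. For the squared exponential kernel, a suitable truncation parameter makes this error exponentially smaller than the Gauss–Hermite bound.

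## 1 INTRODUCTION

Exact GP regression has cubic cost in the sample size. Fourier features reduce this cost by replacing a stationary kernel with a short sum of sinusoids. The frequencies can be random (Rahimi and Recht, 2007) or the nodes of a quadrature rule (Dao et al., 2017; Mutný and Krause, 2018; Shustin and Avron, 2022). For smooth kernels in low dimensions, quadrature converges much faster.

The length-scale is usually unknown when the rule is chosen. Li, Balakirsky and Mak (2024) introduced TQFF, which is exact for cosine polynomials, to obtain good accuracy at many length-scales with one rule. Their main theoretical result bounds its error as a function of the length-scale. This raises the question of which error curves a single rule of a given size can achieve.

This paper answers the question, up to a polynomial factor, for all curves that are log-convex in the inverse length-scale. We insert a polynomial weight into TQFF, chosen from the density and the desired curve. The resulting rule meets the curve whenever any feature map of the same dimension does (Propositions 1 and 3). It needs no extra features and no smoothness of the density. We then determine the error of unweighted TQFF, exactly for every density (Proposition 4) and in closed form, up to a polynomial factor, for the squared exponential (SE) kernel (Proposition 5).

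## 2 BACKGROUND

### 2.1 Fourier Feature Approximation

Let $p$ be an even probability density on $\mathbb R$, and fix a truncation parameter $\gamma>0$. The associated kernel with length-scale $\theta$ is $k(\gamma(x-x')/\theta)$, where
$$k(\alpha)=\int_{\mathbb R}\cos(\alpha\omega)\,\gamma p(\gamma\omega)\,d\omega .$$
Let $\mu$ be the restriction of $\gamma p(\gamma\omega)d\omega$ to $[-\pi,\pi]$. The truncated kernel and the discarded mass are
$$\kappa(\alpha)=\int\cos(\alpha\omega)\,d\mu(\omega),\qquad \tau=1-\kappa(0).$$
Thus $|k-\kappa|\le\tau$. We assume $\tau<1$.

A rule $Q$ with nodes $\omega_1,\dots,\omega_L$ and positive weights $a_l$ gives $\kappa_Q(\alpha)=\sum_l a_l\cos(\alpha\omega_l)$. This kernel is generated by the $2L$ features $\sqrt{a_l}\cos(\omega_l\gamma x/\theta)$ and $\sqrt{a_l}\sin(\omega_l\gamma x/\theta)$. We write
$$e_Q=\kappa-\kappa_Q,\qquad E_Q(M)=\max_{|\alpha|\le M}|e_Q(\alpha)| .$$
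For inputs in $[0,1]$, the quadrature error at length-scale $\theta$ is $E_Q(\gamma/\theta)$.

### 2.2 Gaussian and Trigonometric Quadrature

For a measure with infinite support in an interval, the $L$-point Gauss rule has its nodes at the zeros of the $L$-th orthogonal polynomial. These lie inside the interval, the weights are positive, and the rule is exact up to degree $2L-1$ (Golub and Welsch, 1969).

TQFF is the Gauss rule for $\mu$ in the variable $\cos\omega$. Hence $e_Q(m)=0$ for all integers $|m|<2L$. In $d$ dimensions one takes a tensor product, which has $(2L)^d$ real features.

### 2.3 Drawbacks of the Existing Bound

For unit variance and $M=\lceil\gamma/\min_j\theta_j\rceil<2L$, Proposition 3 of Li et al. (2024) states that the TQFF error on $[0,1]^d$ is at most
$$d2^{d-1}\left[\tau+\Big(\frac\pi2+2+\ln\frac{2(4L-1)}{\pi}\Big)\frac{(2L-1)!}{(2L)^{2L-M}(M-1)!}\right].\tag{1}$$

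This does not hold for all densities. Take $d=\gamma=\theta=1$ and $p$ uniform on $[-\pi,\pi]$. Then $\tau=0$, and (1) is exponentially small in $L$. The nodes are $(2l-1)\pi/(2L)$ and the weights are $1/L$, so
$$|e_Q(1/2)|=\frac1{2L\sin(\pi/(4L))}-\frac2\pi\ \ge\ \frac{\pi}{48L^2}.$$
The proof of (1) treats $z^\alpha$ as a smooth function on the unit circle, which is valid only for integer $\alpha$. In addition, (1) has no accompanying lower bound, so it does not show whether another rule could do better.

## 3 RELATED WORK

**Quadrature for bandlimited functions.** Beylkin and Monzón (2002) obtain nodes from eigenvectors of Toeplitz matrices, with accuracy governed by the selected eigenvalue. Osipov and Rokhlin (2014) analyze prolate rules for the uniform weight. Eldar et al. (2020) apply column subset selection to the frequencies of a positive semidefinite Toeplitz matrix. Kapralov et al. (2023) prove that such matrices have near-optimal low-rank Toeplitz approximations, at the cost of logarithmic factors in the rank. Our result preserves the rank and allows the accuracy to vary exponentially with the lag.

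**Fourier features for GPs.** For the SE kernel and $N$ Gauss–Hermite nodes, Mutný and Krause (2018) prove a bound of order $(e/(4\theta^2N))^N$. Barnett et al. (2023) analyze equispaced grids for SE and Matérn kernels. Derevianko and Plonka (2023) approximate the Gaussian by short cosine sums, and Plonka et al. (2026) use a different exponential sum on each of several consecutive intervals. Cloninger et al. (2026) bound spectral errors of quadrature kernels. Greengard (2021) numerically constructs one rule for a range of hyperparameters. We know of no published optimality theorem for a whole error curve.

**Tools.** Gauss rules with a modified weight, and their remainder formulas, come from rational quadrature (Gautschi, 1993; López Lagomasino et al., 2008). We select the weight by the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). Building an analytic function of prescribed growth from a polygon is a classical idea; see Clunie and Kövari (1968). Our passage from a grid to an interval follows Ehlich and Zeller (1964).

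## 4 WEIGHTED TRIGONOMETRIC QUADRATURE FOURIER FEATURES

We construct the rule in one dimension, extend it to products, and then state the error bound. All proofs are in Appendix A. The letter $C$ denotes an absolute constant, which may change between occurrences.

### 4.1 Kernel Assumptions

**Assumption 1.** The kernel is
$$k_\Theta(\mathbf x,\mathbf x')=g(\Theta)\prod_{j=1}^d k^{(j)}\big(\gamma(x_j-x_j')/\theta_j\big),$$
where $g(\Theta)>0$, and each $k^{(j)}$ arises as in Section 2.1 from a density independent of $\Theta$.

This is the setting of (1). We write $\kappa^{(j)}$ and $\tau_j$ for the truncated kernels and discarded masses.

**Definition 4.1 (Tolerance).** Let $\bar M\ge2$. A *tolerance* is an even function $W:[-\bar M,\bar M]\to(0,\infty)$ that is constant on $[-1,1]$ and has $\ln W$ convex. It is *attainable with $N$ features* for $k$ if some $\tilde k(s,s')=\sum_{i=1}^N\phi_i(s)\chi_i(s')$ satisfies
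$$|k(s-s')-\tilde k(s,s')|\le\sqrt{W(2s)W(2s')}\qquad(|s|,|s'|\le\bar M/2).\tag{2}$$
The functions $\phi_i,\chi_i$ are arbitrary and may be complex-valued. Attainability for $\kappa$ is defined in the same way.

The value $W(\gamma/\theta)$ is the error permitted at length-scale $\theta\ge\gamma/\bar M$. Convexity gives $W(s-s')\le\sqrt{W(2s)W(2s')}$. Thus any Fourier rule with error at most $W(\alpha)$ at each lag $\alpha$ satisfies (2), whatever the signs of its weights. The definition also admits non-stationary approximations, such as truncated Mercer expansions and inducing points.

### 4.2 Weighted Trigonometric Quadrature

Given a tolerance, put
$$R=\bar M+\max|\ln W|,\qquad r=\lceil10R\rceil,\qquad \eta=\frac1{16Rr^2},\qquad n=\Big\lfloor\frac{\bar M}{2\eta}-R\Big\rfloor .$$
Also put $b=\ln(8n)$ and $\ell(u)=\frac12\ln\big(W(2\eta u)/W(0)\big)$ for $0\le u\le n$. We regard polynomials in $t$ as functions of $\omega$ through $t=\cos(\eta\omega)$. The *weighted TQFF rule* is built in four steps.

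1. Cut $[0,n]$ into pieces from left to right. End each piece at the first integer for which its chord exceeds $\ell$ somewhere by at least $b$, or at $n$ if there is none. Let $m_\nu$ be the lengths of the pieces and $y_\nu$ their chord slopes. If the last chord never exceeds $\ell$ by $b$, add $b/m_\nu$ to its slope $y_\nu$.

2. Define a real polynomial $G$ of degree $n$ by
$$G\Big(\frac{w+w^{-1}}2\Big)=B(w)B(w^{-1}),\qquad B(w)=\prod_\nu\big(1-e^{-m_\nu y_\nu}w^{m_\nu}\big).$$
Its zeros $\zeta$ are simple and lie off $[-1,1]$ (Lemma 1). Put $f_\zeta(t)=G(t)/(t-\zeta)$.

3. If $L<n$, choose a set $Z$ of $L$ zeros that maximizes the Gram determinant of $(f_\zeta)_{\zeta\in Z}$ in $L^2(\mu)$, and put $P=G/\prod_{\zeta\in Z}(t-\zeta)$. If $L\ge n$, put $P=1$.

4. Let $t_l$ and $a_l'$ be the nodes and weights of the $L$-point Gauss rule for $|P|^2\mu$ in the variable $t$. Set
$$\omega_l=\eta^{-1}\arccos t_l\in(0,\pi),\qquad a_l=c\,a_l'/|P(t_l)|^2,$$
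where $c>0$ makes the weights sum to $1-\tau$.

The rule depends only on $\mu$, $W$ and $L$. Its accuracy is governed by one eigenvalue of the matrix
$$\mathbf A=\left[\frac{\kappa(\eta(i-i'))}{\sqrt{W(2\eta i)\,W(2\eta i')}}\right]_{|i|,|i'|\le n}.$$

**Proposition 1 (1-d Weighted Quadrature).** *Let $\lambda$ be the $(2L+1)$-th largest eigenvalue of $\mathbf A$, with $\lambda=0$ if $L>n$.*

*(a) The weighted TQFF rule satisfies*
$$|e_Q(\alpha)|\le(R^C\lambda+e^{-R})\,W(\alpha)\qquad(|\alpha|\le\bar M).$$

*(b) For every $\tilde k$ of rank at most $2L$, there are $|s|,|s'|\le\bar M/2$ with*
$$|k(s-s')-\tilde k(s,s')|\ge R^{-C}\lambda\sqrt{W(2s)W(2s')}.$$
*The same holds with $\kappa$ in place of $k$.*

### 4.3 Multi-dimensional Extension

**Proposition 2 (Tensor Products).** *Adopt Assumption 1. Let $\Phi$ be the tensor product feature map, scaled by $\sqrt{g(\Theta)}$, of rules $Q_j$ whose positive weights sum to $1-\tau_j$. Put $\Delta_j=\tau_j+E_{Q_j}(\gamma/\theta_j)$. Then*
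$$\frac14\max_j\Delta_j\le\frac1{g(\Theta)}\sup_{\mathbf x,\mathbf x'\in[0,1]^d}\big|k_\Theta(\mathbf x,\mathbf x')-\Phi(\mathbf x)^T\Phi(\mathbf x')\big|\le\sum_j\Delta_j .$$

This elementary estimate applies to both weighted and unweighted TQFF.

### 4.4 Error Bound for Kernel Approximation

**Proposition 3 (Optimal Error Bound).** *Adopt Assumption 1. Let $W$ be a tolerance that is attainable with $2L$ features for each $k^{(j)}$, or for each $\kappa^{(j)}$. Let $\Phi$ be the tensor product of the $L$-point weighted TQFF rules. Then, simultaneously for all $\Theta$ with $\min_j\theta_j\ge\gamma/\bar M$ and all $\mathbf x,\mathbf x'\in[0,1]^d$,*
$$\big|k_\Theta(\mathbf x,\mathbf x')-\Phi(\mathbf x)^T\Phi(\mathbf x')\big|\le g(\Theta)\sum_{j=1}^d\Big[\tau_j+R^C\,W(\gamma/\theta_j)\Big].\tag{3}$$

*Conversely, let $W$ be any tolerance. Suppose that some $\Theta$-independent tensor product rule with $2L$ complex exponentials per axis, and arbitrary weights, has error at most $g(\Theta)W(\gamma/\min_j\theta_j)$ for all these $\Theta$. Then $W$ is attainable with $2L$ features for each $k^{(j)}$, so (3) holds.*

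The map in (3) has $(2L)^d$ features, exactly as in (1). Its quadrature term matches every log-convex bound that holds for any tensor product rule of that size, within a factor $dR^C$.

For the SE kernel, $\tau\le e^{-\pi^2\gamma^2/2}$. A value of $\gamma$ of order $\sqrt{\ln(1/W(0))}$ therefore makes truncation negligible. For $W\le1$, the remaining loss is polynomial in the largest inverse length-scale and in $\ln(1/W(0))$.

A constant $W$ gives the usual problem of one accuracy on one interval. A non-constant $W$ can demand exponentially higher accuracy at long length-scales, and Proposition 1 tests whether $2L$ features can afford this. Since $\lambda$ is monotone in $\mu$, guarantees also transfer from a density to any density it dominates up to a constant, however irregular.

## 5 THE ERROR OF UNWEIGHTED TQFF

### 5.1 General Densities

For $s>0$ and $|\alpha|<2L$, define
$$\Lambda(s)=\min_{q}\int\frac{q(\cos\omega)^2\,\sinh s}{\cosh s+\cos\omega}\,d\mu(\omega),\qquad H(\alpha)=\frac1\pi\int_0^\infty\Lambda(s)\sinh(\alpha s)\,ds .$$
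The minimum is over real polynomials $q$ of degree at most $L$ with $q(-\cosh s)=1$.

**Proposition 4 (Exact TQFF Error).** *The $L$-point TQFF rule satisfies*
$$e_Q(\alpha)=-\sin(\pi\alpha)\,H(\alpha)\qquad(|\alpha|<2L).\tag{4}$$
*Consequently $H(M-1)\le E_Q(M)\le H(M)$ for $1\le M<2L$. Moreover, for $1\le M\le2L$ and $0<\delta<\pi$,*
$$E_Q(M)\le(9+2\ln M)\Big[\mu\{|\omega|>\pi-\delta\}+4e^{-\delta(2L-M-2)}\Big].\tag{5}$$

Inequality (5) repairs (1) by accounting for the spectral mass just *inside* the truncation point. Already at $\delta=1$, the factor $e^{-(2L-M)}$ is at most the factorial ratio in (1).

The function $H(\alpha)/\alpha$ is a positive mixture of the functions $\cosh(\alpha u)$, so it is even and log-convex. Thus, within a factor $2L$, the envelope of TQFF's own error on $[1,2L-1]$ is log-convex. This motivates Definition 4.1.

### 5.2 The Squared Exponential Kernel

Let $p$ be the standard normal density. Put $\rho=e^{-1/\gamma^2}$ and $(\rho)_m=\prod_{i=1}^m(1-\rho^i)$, and define
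$$v_j=\frac{(\rho)_{L+j}^2\,(\rho)_{L-j}^2}{(\rho)_{2L}}\qquad(0\le j\le L).$$

**Proposition 5 (SE Kernel).** *Let $d=g(\Theta)=1$, $\gamma\ge1$ and $N=2L$.*

*(a) If $M=\gamma/\theta\in[1,N]$, the uniform TQFF error on $[0,1]$, including truncation, lies between $N^{-C}v_{\lceil M/2\rceil}$ and $N^Cv_{\lceil M/2\rceil}$.*

*(b) Every $\theta$-independent rule with $N$ complex exponentials has error at least $N^{-C}v_{\lceil M/2\rceil}$ for some $M\in[1,N]$.*

*(c) Fix $\theta$, and let $\beta=0.8335\ldots$ solve $\beta\operatorname{artanh}\beta=1$. With $\gamma=\beta\theta N$, the TQFF error as $N\to\infty$ is*
$$N^{O(1)}\Big(c_*\,\frac{e}{4\theta^2N}\Big)^N,\qquad c_*=\frac{1-\beta^2}{\beta^2}=0.439\ldots$$

By (b), no rule improves on TQFF at all these length-scales by more than a polynomial factor. Li et al. (2024) expected TQFF to converge somewhat more slowly than Gaussian rules. Part (c) shows that it instead improves the Gauss–Hermite bound by a factor of about $0.44^N$, once $\gamma$ grows with $N$.

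## 6 DISCUSSION

Weighted TQFF realizes every attainable log-convex error curve with the same number of features, up to truncation and a factor $R^C$. For the original rule, an exact formula replaces the bound (1).

These results have limits. We have not optimized $C$ or tested the weighted rule numerically. The bound (3) is informative when the tolerance is much smaller than $R^{-C}$, as it can be for the SE kernel. For Matérn kernels the truncation term decays only algebraically, and we make no optimality claim about the total error. For $d\ge2$, optimality is among tensor product rules. Other multi-dimensional rules, and error curves that are not log-convex, remain to be understood.

# Supplementary Material

## A Proofs

### A.1 Necessary Results

We write $T_m$ for the Chebyshev polynomials and $\mathrm i$ for the imaginary unit. Besides Section 2.2, we use two classical facts.

**Markov's inequality.** A real polynomial $h$ of degree at most $r$ satisfies $\max|h'|\le2r^2\max|h|$ on any interval of length one.

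**Rogers–Szegő polynomials** (Simon, 2005, Section 1.6). For the measure on the unit circle with moments $\rho^{m^2/2}$, the monic orthogonal polynomial of degree $m$ is
$$\sum_{a=0}^m(-1)^{m-a}\frac{(\rho)_m}{(\rho)_a(\rho)_{m-a}}\,\rho^{(m-a)/2}z^a,$$
and its squared norm is $(\rho)_m$.

### A.2 Proof of Proposition 1

In this subsection, $X\lesssim Y$ means $X\le R^CY$. In particular $n\lesssim1$. For a Laurent polynomial $F=\sum_{|i|\le n}c_iw^i$, define
$$\|F\|_*=\sum_i|c_i|e^{\ell(|i|)},\qquad \|F\|_\mu^2=\int|F(e^{\mathrm i\eta\omega})|^2d\mu(\omega).$$
Polynomials in $t=(w+w^{-1})/2$ are the symmetric Laurent polynomials.

#### A.2.1 The lower bound

Replacing $\kappa$ by $k$ in $\mathbf A$ adds a positive semidefinite matrix. In either case, the distance in operator norm to a matrix of rank at most $2L$ is at least $\lambda$. Some entry of the difference therefore has modulus at least $\lambda/(2n+1)$. Since $\eta n\le\bar M/2$, this proves (b).

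#### A.2.2 The zeros of $G$

**Lemma 1.** *The polynomial $G$ has $n$ simple zeros, and for distinct zeros $\zeta,\xi$:*

*(i) $|\zeta|\lesssim1$, $\operatorname{dist}(\zeta,[-1,1])\gtrsim1$, and $|\zeta-\xi|\gtrsim1$.*

*(ii) $\|f_\zeta\|_*\lesssim1$.*

*(iii) For $0\le m<2n$,*
$$\frac{T_m(t)}{G(t)^2}=\sum_\zeta\Big(\frac{c_\zeta}{(t-\zeta)^2}+\frac{c'_\zeta}{t-\zeta}\Big),\qquad |c_\zeta|+|c'_\zeta|\lesssim e^{2\ell(m/2)}.$$

*Proof.* The function $\ln W$ varies by at most $2R$, and $2\eta n\le\bar M-2\eta R$. By convexity, its slope on $[0,2\eta n]$ is at most $1/\eta$. Hence $\ell$ is convex, nondecreasing and 1-Lipschitz.

Let $\tilde\ell$ be the polygon with $\tilde\ell(0)=0$ and slope $y_\nu$ on piece $\nu$. Lengthening a piece by one raises the maximal excess of its chord over $\ell$ by at most one. The correction to the last slope adds at most $b$. Therefore
$$\ell\le\tilde\ell\le\ell+2b,\qquad y_\nu\le1+b .$$

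Put $J_\nu=(y_\nu-b/m_\nu,\ y_\nu+b/m_\nu)$. If the chord of a piece $[u,u']$ exceeds $\ell$ by $b$ somewhere, convexity gives $J_\nu\subset(\ell'(u+),\ell'(u'-))$. For a corrected last piece, $J_\nu\subset(\ell'(u+),\infty)$. Thus the $J_\nu$ are disjoint subintervals of $(0,\infty)$, in increasing order. In particular $\tilde\ell$ is convex, and
$$\psi(y):=\sum_\nu m_\nu(y-y_\nu)_+=\max_{0\le u\le n}\big(uy-\tilde\ell(u)\big).$$
At $y=y_\nu$, the maximum is attained throughout piece $\nu$.

Let $|w|=e^y$. The $\nu$-th factor of $B(w)$ has modulus $e^{m_\nu(y-y_\nu)_+}|1-z_\nu|$, where $|z_\nu|=e^{-m_\nu|y-y_\nu|}$. If $y\notin J_\nu$, then $|z_\nu|\le1/(8n)$. There are at most $n$ factors, so
$$|B(w)|\le4e^{\psi(y)},\qquad \tfrac12\le|B(w)|\le2\ \text{ if }|w|\le1.\tag{6}$$
The zeros of the $\nu$-th factor are $e^{y_\nu}$ times the $m_\nu$-th roots of unity. At such a zero $w_0$, the same estimate for the other factors gives
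$$|w_0B'(w_0)|\ge\tfrac12e^{\psi(y_\nu)}.\tag{7}$$

The zeros of $B$ lie outside the unit circle and have modulus at most $8en$. They are at distance at least $1/n$ from that circle and from each other. The zeros of $G$ are $\zeta=(w_0+w_0^{-1})/2$. For $|w|\ge1$,
$$|t-\zeta|=\tfrac12|w-w_0|\,\big|1-(ww_0)^{-1}\big|\gtrsim|w-w_0|.\tag{8}$$
This proves simplicity and (i).

For (ii), fix $0\le i\le n$ in piece $\nu$. The circle $|w|=e^{y_\nu+1/n}$ is at distance at least $1/n$ from every zero of $B$. Since $\psi$ is $n$-Lipschitz, (6) and (8) give $|f_\zeta|\lesssim e^{\psi(y_\nu)}$ on this circle. By Cauchy's estimate, the coefficient of $w^i$ in $f_\zeta$ has modulus
$$\lesssim e^{\psi(y_\nu)-iy_\nu}=e^{-\tilde\ell(i)}\le e^{-\ell(i)}.$$
Negative indices follow by symmetry.

For (iii), we have $c_\zeta=(T_m/f_\zeta^2)(\zeta)$ and $c_\zeta'=(T_m/f_\zeta^2)'(\zeta)$. Differentiating the definition of $G$ gives
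$$\tfrac12(1-w_0^{-2})\,G'(\zeta)=B'(w_0)B(w_0^{-1}).$$
By (6) and (7), $|f_\zeta(\zeta)|=|G'(\zeta)|\gtrsim e^{\psi(y_\nu)}$. By (i),
$$|f_\zeta'(\zeta)/f_\zeta(\zeta)|\le\sum_{\xi\ne\zeta}|\zeta-\xi|^{-1}\lesssim1.$$
Finally, $|T_m(\zeta)|\le e^{my_\nu}$ and $|T_m'(\zeta)|\le m^2e^{my_\nu}$. The claim follows because $my_\nu-2\psi(y_\nu)\le2\tilde\ell(m/2)\le2\ell(m/2)+4b$. ∎

#### A.2.3 The selected zeros

Assume $L<n$, and put $\varepsilon=\lambda W(0)$.

**Lemma 2.** *Every $(L+1)$-dimensional space $\mathcal U$ of polynomials in $t$ of degree at most $n$ contains some $F\ne0$ with $\|F\|_\mu\le(2n+1)\sqrt\varepsilon\,\|F\|_*$.*

*Proof.* By the spectral theorem for $\mathbf A$, there is a space $\mathcal N$ of codimension $2L$, among Laurent polynomials with exponents in $[-n,n]$, on which
$$\|F\|_\mu^2\le\lambda\sum_i|c_i|^2W(2\eta i)\le\varepsilon\|F\|_*^2 .$$

Let $\mathcal U_0$ consist of the elements of $\mathcal U$ that vanish at $w=1$, so $\dim\mathcal U_0\ge L$. For $F\in\mathcal U_0$, put $\tilde F=\frac{w+1}{w-1}F$. This is an antisymmetric Laurent polynomial with coefficients $\tilde c_i=c_i+2\sum_{i'>i}c_{i'}$. Since $\ell$ is nondecreasing, $|\tilde c_i|e^{\ell(i)}\le\|F\|_*$ for $i\ge1$. Hence $\|\tilde F\|_*\le2n\|F\|_*$. Also $\|\tilde F\|_\mu\ge\|F\|_\mu$, because $|\cot(\eta\omega/2)|\ge1$ on $[-\pi,\pi]$.

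The sums $F_1+\tilde F_2$, with $F_1\in\mathcal U$ and $F_2\in\mathcal U_0$, form a space of dimension at least $2L+1$. Some nonzero such sum lies in $\mathcal N$. Its two terms are orthogonal because $\mu$ is even. Therefore
$$\|F_1\|_\mu^2+\|F_2\|_\mu^2\le\|F_1+\tilde F_2\|_\mu^2\le\varepsilon\big(\|F_1\|_*+2n\|F_2\|_*\big)^2.$$
Take for $F$ whichever of $F_1,F_2$ has the larger $*$-norm. ∎

**Lemma 3.** *Let $Z'$ be $Z$ or its complex conjugate $\bar Z$. For every zero $\zeta\notin Z'$ of $G$,*
$$f_\zeta=\sum_{\xi\in Z'}\beta_\xi f_\xi+h,\qquad |\beta_\xi|\le1,\qquad \|h\|_\mu\lesssim\sqrt\varepsilon .$$

*Proof.* Write $\operatorname{vol}$ for the square root of the Gram determinant. All these volumes are positive, since the $f_\xi$ are linearly independent polynomials and $\mu$ has a density. As $f_{\bar\xi}=\overline{f_\xi}$ on the real line, both $Z$ and $\bar Z$ have maximal volume.

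Let $\sum\beta_\xi f_\xi$ be the orthogonal projection of $f_\zeta$ onto the span of $(f_\xi)_{\xi\in Z'}$. Exchanging $\xi$ for $\zeta$ gives volume at least $|\beta_\xi|\operatorname{vol}(Z')$. Thus $|\beta_\xi|\le1$.

Apply Lemma 2 to the span of $(f_\xi)_{\xi\in Z'\cup\{\zeta\}}$. Scale the resulting $F$ so that its coefficient of largest modulus in this basis, at $\xi^*$ say, equals one. Lemma 1(ii) gives $\|F\|_\mu\lesssim\sqrt\varepsilon$. The distance from $f_{\xi^*}$ to the span of the other basis elements is at most $\|F\|_\mu$. Hence
$$\operatorname{vol}(Z')\|h\|_\mu=\operatorname{vol}(Z'\cup\{\zeta\})\le\operatorname{vol}\big((Z'\cup\{\zeta\})\setminus\{\xi^*\}\big)\|F\|_\mu\le\operatorname{vol}(Z')\|F\|_\mu .\qquad∎$$

#### A.2.4 The error on a grid

Let $\operatorname{Err}(f)=\int f\,d\mu-\sum_l a_l'f(t_l)/|P(t_l)|^2$ be the error before the weights are normalized. We claim that
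$$|\operatorname{Err}(T_m)|\lesssim\lambda W(\eta m)\qquad(0\le m<2n).\tag{9}$$
If $L\ge n$, the left side is zero. Assume from now on that $L<n$.

Put $\sigma=|P|^2\mu$ and $\Omega(t)=\prod_{\zeta\in Z}(t-\zeta)$, so that $G=P\Omega$. Let $q$ be the real orthonormal polynomial of degree $L$ for $\sigma$. For $z\notin[-1,1]$, define
$$D(z)=\int\frac{q\,d\sigma}{t-z},\qquad Y(z)=\int\frac{q^2\,d\sigma}{t-z},\qquad S(z)=\Big\langle\frac{G}{t-z},\,Pq\Big\rangle_\mu,$$
and let $\mathcal E(z)=\operatorname{Err}\big(G^2/(t-z)\big)$. Write $f^\#(z)=\overline{f(\bar z)}$.

Orthogonality of $q$ gives $Y=qD$ and $S=\Omega D$. The Gauss rule for $\sigma$ integrates $(q(t)-q(z))/(t-z)$ exactly, and $q$ vanishes at its nodes. Its error on $1/(t-z)$ is therefore $D(z)/q(z)$. On the real line $G^2=|P|^2\Omega\Omega^\#$, and $\Omega\Omega^\#$ has degree $2L$. Exactness in degree $2L-1$ now yields
$$\mathcal E=\frac{\Omega\,\Omega^\#D}{q}=\frac{S\,S^\#}{Y}.\tag{10}$$

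We estimate these factors at a zero $\zeta$ of $G$.

*The denominator.* Let $t_0$ be the point of $[-1,1]$ nearest to $\zeta$, and put $u=(t_0-\zeta)/|t_0-\zeta|$. For $t\in[-1,1]$,
$$\operatorname{Re}\frac{u}{t-\zeta}\ge\frac{|t_0-\zeta|}{(1+|\zeta|)^2}.$$
Since $q^2\sigma$ is a probability measure, Lemma 1(i) gives $|Y(\zeta)|\gtrsim1$ and $|Y'(\zeta)|\lesssim1$.

*The numerator.* The span of $(f_\xi)_{\xi\in Z}$ consists of $P$ times the polynomials of degree less than $L$. The unit vector $Pq$ is orthogonal to it. Thus $S$ vanishes on $Z$, and Lemma 3 gives $|S(\zeta)|\lesssim\sqrt\varepsilon$ at every zero of $G$.

*Its derivative.* Suppose $\zeta\notin Z\cap\bar Z$, and choose $Z'\in\{Z,\bar Z\}$ with $\zeta\notin Z'$. Divide the expansion in Lemma 3 by $t-\zeta$, and use $f_\xi/(t-\zeta)=(f_\zeta-f_\xi)/(\zeta-\xi)$. This gives
$$S'(\zeta)=\sum_{\xi\in Z'}\beta_\xi\frac{S(\zeta)-S(\xi)}{\zeta-\xi}+\Big\langle\frac h{t-\zeta},\,Pq\Big\rangle_\mu .$$
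By Lemma 1(i), $|S'(\zeta)|\lesssim\sqrt\varepsilon$. The same bound holds at $\bar\zeta$, since $Z\cap\bar Z$ is closed under conjugation.

For $\zeta\notin Z\cap\bar Z$, (10) therefore gives $|\mathcal E(\zeta)|+|\mathcal E'(\zeta)|\lesssim\varepsilon$. For $\zeta\in Z\cap\bar Z$, both $S$ and $S^\#$ vanish at $\zeta$, so $\mathcal E(\zeta)=\mathcal E'(\zeta)=0$. By Lemma 1(iii),
$$|\operatorname{Err}(T_m)|=\Big|\sum_\zeta\big(c_\zeta\mathcal E'(\zeta)+c'_\zeta\mathcal E(\zeta)\big)\Big|\lesssim\varepsilon e^{2\ell(m/2)}=\lambda W(\eta m).$$
This proves (9).

Normalizing the weights changes the approximate kernel by at most $|\operatorname{Err}(1)|$ at every lag. Since $T_m(t)=\cos(\eta m\omega)$ and $W\ge W(0)$, we conclude that
$$|e_Q(\eta m)|\lesssim\lambda W(\eta m)\qquad(0\le m<2n).\tag{11}$$

#### A.2.5 The error at all lags

Fix $1\le\alpha\le\bar M$, and let $I=[\alpha-1,\alpha]$. The last grid point in (11) is at least $\bar M-4R\eta=\bar M-1/(4r^2)$. Every point of $I$ is therefore within $1/(4r^2)$ of a grid point in $I$. By Markov's inequality, a real polynomial of degree at most $r$ is bounded on $I$ by twice its largest modulus at these grid points.

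Both $\mu$ and the rule are positive measures on $[-\pi,\pi]$ of mass at most one. Hence $|e_Q^{(r)}|\le2\pi^r$. The Taylor polynomial of degree $r-1$ at the midpoint of $I$ approximates $e_Q$ within $2(\pi/2)^r/r!\le2e^{-r}$, since $r\ge20$. As $W$ is nondecreasing on $[0,\bar M]$, (11) gives
$$\max_I|e_Q|\le R^C\lambda W(\alpha)+6e^{-r}.$$
Finally, $6e^{-r}\le e^{-2R}\le e^{-R}W(0)$. The case $\alpha=1$ covers $[0,1]$, where $W$ is constant, and negative lags follow by evenness. This proves (a). ∎

### A.3 Proof of Proposition 2

The factors $k^{(j)}$ and $\kappa_{Q_j}$ have modulus at most one, and they differ by at most $\Delta_j$ on the relevant interval. Telescoping the products gives the upper bound.

Let $\Delta$ be the normalized supremum in the statement. Fix $j$, and put $c=\prod_{i\ne j}(1-\tau_i)$. Taking $\mathbf x=\mathbf x'$ gives
$$\Delta\ge1-c(1-\tau_j)\ge\max(\tau_j,1-c).$$
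Varying only coordinate $j$ gives $|k^{(j)}(\alpha)-c\,\kappa_{Q_j}(\alpha)|\le\Delta$ for $|\alpha|\le\gamma/\theta_j$. Thus $E_{Q_j}(\gamma/\theta_j)\le\tau_j+\Delta+(1-c)\le3\Delta$, and $\Delta_j\le4\Delta$. ∎

### A.4 Proof of Proposition 3

By attainability and Proposition 1(b), $\lambda\le R^C$ in each coordinate. Proposition 1(a) and the monotonicity of $W$ give $E_{Q_j}(M)\le R^CW(M)$ for $M\le\bar M$. Proposition 2 then gives (3).

For the converse, restrict the competing rule to pairs of points that differ only in coordinate $j$. This gives a fixed sum $\tilde k(\alpha)$ of at most $2L$ exponentials, so $\tilde k(s-s')$ has rank at most $2L$. Taking every length-scale equal to $\gamma/\max(1,|\alpha|)$ shows that $|k^{(j)}(\alpha)-\tilde k(\alpha)|\le W(\alpha)$. Log-convexity now gives (2). ∎

### A.5 Proof of Proposition 4

#### A.5.1 The identity

Let $\operatorname{Err}$ now denote the TQFF error functional. For non-integer $\alpha$, we have the absolutely convergent expansions on $[-\pi,\pi]$
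$$\cos\alpha\omega=-\frac{\sin\pi\alpha}{\pi}\sum_{m\in\mathbb Z}\frac{(-1)^m\alpha}{m^2-\alpha^2}\cos m\omega,$$
$$\Pi_s(\omega):=\frac{\sinh s}{\cosh s+\cos\omega}=\sum_{m\in\mathbb Z}(-1)^me^{-|m|s}\cos m\omega .$$
The functional annihilates the terms with $|m|<2L$. For the other terms,
$$\frac{\alpha}{m^2-\alpha^2}=\int_0^\infty e^{-|m|s}\sinh(\alpha s)\,ds .$$
Fubini's theorem gives (4), with $\operatorname{Err}(\Pi_s)$ in place of $\Lambda(s)$. At integers, both sides of (4) vanish.

If $\deg q\le L$ and $q(-\cosh s)=1$, then $(q^2-1)\Pi_s$ is a polynomial in $\cos\omega$ of degree less than $2L$. Hence
$$\operatorname{Err}(\Pi_s)=\operatorname{Err}(q^2\Pi_s)\le\int q^2\Pi_s\,d\mu,$$
with equality when $q$ vanishes at the nodes. Thus $\operatorname{Err}(\Pi_s)=\Lambda(s)$.

The two-sided bound follows because $H$ is increasing and $(M-1,M]$ contains a half-integer.

#### A.5.2 The explicit bound

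Let $0<\alpha\le M$ be a non-integer, and put $j=\lceil\alpha/2\rceil\le L$. Suppose that
$$\Lambda(s)\le\Gamma\,\frac{\coth(s/2)}{\cosh^2(js)}\qquad(s>0).\tag{12}$$
With $u=2j-\alpha$, we have
$$\frac{\sinh\alpha s}{\cosh^2js}\le2e^{-us}\min(1,2Ms),\qquad \coth\frac s2\le1+\frac2s,\qquad \frac{|\sin\pi\alpha|}\pi\le\min\Big(u,\frac1\pi\Big).$$
Splitting the integral at $s=1$ gives
$$|e_Q(\alpha)|\le\Gamma\min\Big(u,\frac1\pi\Big)\Big(\frac6u+4+4\ln2M\Big)\le(9+2\ln M)\,\Gamma .\tag{13}$$

In the definition of $\Lambda$, take $q(\cos\omega)$ proportional to
$$\cos(j\omega)\;T_{2(L-j)}\Big(\frac{\sin(\omega/2)}{\cos(\delta/2)}\Big).$$
The second factor has modulus at most one for $|\omega|\le\pi-\delta$. On the rest of $[-\pi,\pi]$ it is at most
$$U=T_{2(L-j)}(\sec(\delta/2))\ge\tfrac12e^{(L-j)\delta}.$$
At $\omega=\pi+\mathrm is$, the product has modulus at least $U\cosh js$. Since $\Pi_s\le\coth(s/2)$, (12) holds with $\Gamma=\mu\{|\omega|>\pi-\delta\}+U^{-2}$. Using $2j\le M+2$ in (13) proves (5). ∎

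### A.6 Proof of Proposition 5

Here $\lesssim$ and $\asymp$ hide factors $N^C$. The ratios
$$\frac{v_{j+1}}{v_j}=\Big(\frac{1-\rho^{L+j+1}}{1-\rho^{L-j}}\Big)^2$$
lie in $[1,N^2]$ and increase with $j$. Thus $(v_j)$ is nondecreasing and log-convex, and neighbouring terms are comparable.

#### A.6.1 The inverse kernel matrix

Let $\mathbf K=[\rho^{(i-i')^2/2}]_{|i|,|i'|\le L}$. Its inverse is the sum of the outer products of the coefficient vectors of the orthonormal Rogers–Szegő polynomials of degrees $0,\dots,N$. Hence $(-1)^{i+i'}(\mathbf K^{-1})_{ii'}\ge0$. With $a=L+i$,
$$(\mathbf K^{-1})_{ii}=\sum_{m=a}^N\rho^{m-a}h_m,\qquad h_m=\frac{(\rho)_m}{(\rho)_a^2\,(\rho)_{m-a}^2}.$$
We have $h_m/h_{m-1}=(1-\rho^m)/(1-\rho^{m-a})^2\ge1$ and $h_N=1/v_{|i|}$. The sum is therefore at most $(N+1)/v_{|i|}$.

For the reverse bound, take $m=\min(N,\,a+\lceil\gamma^2\ln2N\rceil)$. Then $\rho^{m-a}\ge1/(2eN)$ and $h_N/h_m\le(1-1/(2N))^{-2N}\le4$. Thus
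$$(\mathbf K^{-1})_{ii}\asymp1/v_{|i|}.\tag{14}$$

#### A.6.2 Part (a)

Let $\tilde\mu$ be the law $\mathcal N(0,\gamma^{-2})$ wrapped onto $[-\pi,\pi]$. Its trigonometric moments are $\rho^{m^2/2}$. Its density relative to $\mu$ is $\sum_{m\in\mathbb Z}e^{-2\pi\gamma^2m(\omega+\pi m)}$, which lies in $[1,3]$ for $\gamma\ge1$.

The minimum of $\int q(\cos\omega)^2d\tilde\mu$, over the polynomials in the definition of $\Lambda$, equals $1/\mathcal K(s)$, where
$$\mathcal K(s)=\mathbf u^T\mathbf K^{-1}\mathbf u,\qquad u_i=(-1)^i\cosh(is).$$
Indeed, the minimizer over all coefficient vectors is proportional to $\mathbf K^{-1}\mathbf u$, which is symmetric. The sign pattern of $\mathbf K^{-1}$, its positive definiteness and (14) give
$$\mathcal K(s)\asymp\max_{0\le i\le L}\frac{\cosh^2(is)}{v_i}.$$
Since $\tanh(s/2)\le\Pi_s\le\coth(s/2)$,
$$\frac{\tanh(s/2)}{3\mathcal K(s)}\le\Lambda(s)\le\frac{\coth(s/2)}{\mathcal K(s)}.$$
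Thus (12) holds with $\Gamma\lesssim v_j$, and (13) gives $E_Q(M)\lesssim v_{\lceil M/2\rceil}$.

For the lower bound, choose a half-integer $\alpha\in(M-1,M]$. Put $j=\lfloor\alpha/2\rfloor<L$, and define $s_0\ge0$ by $e^{2s_0}=v_{j+1}/v_j$. By log-convexity, $e^{2is_0}/v_i$ is largest at $i=j$. For $s\in[s_0+1/L,\,s_0+2/L]$, we therefore have
$$\mathcal K(s)\lesssim e^{2js_0}/v_j,\qquad \tanh(s/2)\sinh(\alpha s)\gtrsim e^{2js_0}.$$
Hence $E_Q(M)\ge H(\alpha)\gtrsim v_j\gtrsim v_{\lceil M/2\rceil}$, because $j\ge\lceil M/2\rceil-2$.

It remains to include truncation. Comparison with an integral gives
$$\ln(\rho)_L\ge\gamma^2\int_0^\infty\ln(1-e^{-u})\,du=-\pi^2\gamma^2/6 .$$
So $v_0\ge(\rho)_L^3\ge e^{-\pi^2\gamma^2/2}\ge\tau$. Proposition 2 completes the proof of (a).

#### A.6.3 Parts (b) and (c)

The matrix $\mathbf K$ equals $[k(i-i')]$. Put $\mathbf V=\operatorname{diag}(v_{|i|})$. By (14), $\mathbf V^{1/2}\mathbf K^{-1}\mathbf V^{1/2}$ has trace $\lesssim1$. Thus all $N+1$ eigenvalues of $\mathbf V^{-1/2}\mathbf K\mathbf V^{-1/2}$ are $\gtrsim1$. As in Section A.2.1, every approximation of rank at most $N$ has an entry with error
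$$\gtrsim\sqrt{v_{|i|}v_{|i'|}}\ge v_{\lfloor|i-i'|/2\rfloor}.$$
Taking $M=\max(1,|i-i'|)$ proves (b).

For (c), we have $M=\beta N$, and $N^2/\gamma^2$ is constant. Therefore $(\rho)_m=m!\,\gamma^{-2m}e^{O(1)}$ for $m\le N$, with the constant depending on $\theta$. Stirling's formula gives
$$v_{\lceil M/2\rceil}=N^{O(1)}\left(\frac{(1+\beta)^{1+\beta}(1-\beta)^{1-\beta}}{4e\,\beta^2\theta^2N}\right)^N .$$
The numerator equals $(1-\beta^2)e^{2\beta\operatorname{artanh}\beta}=(1-\beta^2)e^2$. Part (a) now gives (c). ∎
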